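# Stability of Near Convexity: Dimension-Free Estimates and Asymptotically Best Constants

Claude

*Autonomous unpublished manuscript*

The paper gives a quantitative form to the theorem of Breckner and Kassay that a nearly $K$-convex set is closely $K$-convex. Let $a\in\,]0,1[$, $\tau=\min\{a,1-a\}$ and $1\le p<\infty$. In every topological linear space, the convexity defect of a set is at most $96p/\tau$ times its defect under the single weight $a$, both being measured by $p$-th moments at suitable random convex combinations. For convex cones in $\mathbb R^d$ with nonempty interior there is a corresponding estimate for Lebesgue measure. If the closure of the cone contains no line, its best constant is asymptotic to $\tau^{-1}[d(1-\tau)^{d-1}]^{-1/p}$ as $d\to\infty$, with $a$ and $p$ fixed. The case $p=1$ extends to sets of finite volume with small deficit. It follows that the best dimensional constant in the stability theorem of van Hintum, Spink and Tiba for homothetic sets is $(1+o(1))2^{d-1}/d$.

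*Keywords:* Nearly convex sets, closely convex sets, stability, Brunn–Minkowski inequality

*2020 Mathematics Subject Classification:* 52A07, 52A40, 26B25, 90C29.

## 1. Introduction

A subset $S$ of a topological linear space is nearly convex if it coincides with
$$S_a=(1-a)S+aS$$
for some $a\in\,]0,1[$. It is closely convex if its closure is convex. When $S+K$ has one of these properties, $S$ is called nearly $K$-convex or closely $K$-convex, respectively. For convex $K$, Breckner and Kassay [2, Theorem 2.1] arranged these concepts in a diagram of implications. Its essential arrow, which rests on a result of Aleman [1], leads from near $K$-convexity to close $K$-convexity.

The main purpose of this paper is to replace that arrow by inequalities valid for sets with no convexity property. They bound the discrepancy between $S+K$ and its convex hull by the discrepancy between $S+K$ and $S_a+K$. Section 2 proves the underlying inequality on a simplex and finds its best constant asymptotically. In Section 3 we deduce an estimate in arbitrary topological linear spaces, which contains the arrow as the case of zero defect, and then an estimate for cones in $\mathbb R^d$. Section 4 treats sets of finite volume, without a cone. The last section applies the results to the theorem of the alternative.

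The optimization results of [2] have been extended qualitatively, for instance in [6] and [13]. The closest quantitative work comes from the Brunn–Minkowski inequality. Following Figalli and Jerison [5], van Hintum, Spink and Tiba [8, Theorem 1.3] proved the next statement. For $d\ge2$ there is a constant $C_d$, and for each $\tau_0\in\,]0,1/2]$ there is an $\eta>0$, such that
$$|\operatorname{conv}S\setminus S|\le C_d\,\tau_0^{-1}|S_a\setminus S| \tag{1.1}$$
whenever $a\in[\tau_0,1-\tau_0]$ and $S\subseteq\mathbb R^d$ is measurable, of finite positive volume, with $|S_a\setminus S|\le\eta|S|$. They placed the best $C_d$ between $2^{d-1}/d$ and $(4d)^{5d}$, and raised the problem of its growth in [8, Section 5]. We show that their lower bound is asymptotically exact. For stability with two different sets, see [4].

For functions and equal weights, the same authors [9] found the best $L^1$ constants in up to three variables and conjectured their values in general. Our asymptotic formula covers every fixed weight and every finite exponent $p$. For $a=1/2$ and $p=1$ it agrees with their conjectured value. We do not determine exact constants in a fixed dimension. Uniform estimates, which correspond to $p=\infty$, go back to Hyers and Ulam [10] and necessarily depend on the dimension [3].

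Several tools are borrowed. The iteration in Lemma 2.1 is of a kind familiar from approximate convexity [11], [7]. The distributional identity in Lemma 2.2 is a case of Sethuraman's stick-breaking equation [12]. The triangulation along a convex envelope and the basic example come from [9], and the reduction to simplices in Section 4 comes from [5] and [8]. What is new in the method is the use of the stick-breaking equation in place of the coverings of [8], together with the localization at faces in Lemma 4.1.

Throughout, $Y$ is a real topological linear space and
$$a\in\,]0,1[,\qquad \tau=\min\{a,1-a\},\qquad b=1-\tau,\qquad 1\le p<\infty .$$
Thus $S\subseteq S_a=bS+\tau S$, and $S_a+K=(S+K)_a$ for convex $K$. We write $|E|$ for the outer Lebesgue measure of $E$. The simplex $\{z\in\mathbb R^N_+\mid\sum z_i=1\}$ is denoted by $\Delta_N$, and its vertices by $e_1,\dots,e_N$.

## 2. Convexity Defects on a Simplex

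Let $N\ge2$. A pair of bounded Borel functions $g,\delta:\Delta_N\to[0,\infty[$ is said to be *admissible* if $g$ vanishes at the vertices and
$$g(bx+\tau y)\le b\,g(x)+\tau g(y)+\delta(bx+\tau y)\quad\text{for all }x,y\in\Delta_N. \tag{2.1}$$
Inequality (2.1) is preserved when we subtract an affine function from $g$ and then take the positive part.

Norms of functions on $\Delta_N$ refer to the uniform probability measure. For a random variable $W$ we put $\|W\|_p=(\mathbb E|W|^p)^{1/p}$. Let $C(N,\tau,p)$ be the least constant such that
$$\|g\|_p\le C(N,\tau,p)\,\|\delta\|_p$$
for all admissible pairs.

We first examine a segment that ends at a vertex. Define $F:[0,1]\to[0,1]$ by
$$F(t)=\begin{cases}t/b&\text{if }0\le t<\tau^2,\\ (t-\tau^2)/b&\text{if }\tau^2\le t<\tau,\\ (t-\tau)/b&\text{if }\tau\le t\le1.\end{cases}$$
This map sends $[0,\tau[$ into itself, and $F(t)\le t$ for $t\ge\tau$. Hence its iterates satisfy $F^n(t)\le\max\{t,\tau\}$.

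**Lemma 2.1.** *Let $(g,\delta)$ be admissible, let $z\in\Delta_N$, let $v$ be a vertex, and put $z(t)=(1-t)z+tv$. Then, for all $t\in[0,1]$,*
$$g(z(t))\le(1-t)g(z)+\frac t\tau\,\delta(z(\tau))+\sum_{n\ge0}b^n\,\delta\big(z(F^n(t))\big).$$

**Proof.** Put $\chi(t)=g(z(t))-(1-t)g(z)-(t/\tau)\delta(z(\tau))$. Clearly $\chi(0)=0$ and $\chi(1)\le0$, while (2.1) gives $\chi(\tau)\le0$. Each $t$ has the form $bF(t)+\tau s$ with $s\in\{0,\tau,1\}$. Therefore (2.1) yields
$$\chi(t)\le b\chi(F(t))+\delta(z(t)).$$
Iterate this inequality and use the boundedness of $\chi$. □

Now let $Z,V,T$ be independent, where $Z$ is uniform on $\Delta_N$, $V$ is uniform on the vertices, and $T$ has density $N(1-t)^{N-1}$ on $]0,1[$. Put $Z(t)=(1-t)Z+tV$.

**Lemma 2.2.** *The following assertions are true:*

1. *For $0\le t<1$, the density of $Z(t)$ with respect to the uniform probability is*
$$w_t(z)=\frac{\#\{i\mid z_i\ge t\}}{N(1-t)^{N-1}}\le\frac{\min\{N,1/t\}}{N(1-t)^{N-1}}. \tag{2.2}$$
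2. *The point $Z(T)$ is uniform on $\Delta_N$, and $\mathbb E[T\mid Z(T)]\ge1/(2N)$.*

**Proof.** Given $V=e_i$, the point $Z(t)$ is uniform on $\{z\mid z_i\ge t\}$, a set of probability $(1-t)^{N-1}$. This proves 1. It also shows that the joint density of $(Z(T),V,T)$ at $(z,e_i,t)$ is the indicator of $t\le z_i$. Thus $Z(T)$ has density $\sum z_i=1$, and the conditional mean of $T$ is $\frac12\sum z_i^2\ge1/(2N)$. □

**Theorem 2.3.** *For all $N\ge2$, $\tau\in\,]0,1/2]$ and $p\in[1,\infty[$,*
$$C(N,\tau,p)\le\frac{4N}{\tau}\left(\frac{N+1}{b^{N-1}}\right)^{1/p}. \tag{2.3}$$

**Proof.** Let $(g,\delta)$ be admissible. Lemma 2.1 gives
$$g(Z(t))\le(1-t)g(Z)+R_t,\qquad R_t=\frac t\tau\,\delta(Z(\tau))+\sum_{n\ge0}b^n\delta\big(Z(F^n(t))\big). \tag{2.4}$$
By (2.2) and Minkowski's inequality,
$$\|R_t\|_p\le\frac2\tau\,\big(1-\max\{t,\tau\}\big)^{-(N-1)/p}\,\|\delta\|_p. \tag{2.5}$$
Integrating the $p$-th power against the density of $T$, we obtain
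$$\|R_T\|_p\le\frac2\tau\,(b^{1-N}+N)^{1/p}\|\delta\|_p\le\frac2\tau\left(\frac{N+1}{b^{N-1}}\right)^{1/p}\|\delta\|_p.$$

Put $G=\mathbb E[(1-T)g(Z)\mid Z(T)]$. Hölder's inequality and Lemma 2.2 show that
$$G^p\le\Big(1-\frac1{2N}\Big)^{p-1}\,\mathbb E[(1-T)g(Z)^p\mid Z(T)].$$
Since $\mathbb E(1-T)=N/(N+1)\le1-1/(2N)$, it follows that $\|G\|_p\le(1-\frac1{2N})\|g\|_p$.

Finally, put $t=T$ in (2.4) and take conditional expectations given $Z(T)$. As $Z(T)$ is uniform, we get
$$\|g\|_p\le\Big(1-\frac1{2N}\Big)\|g\|_p+\|R_T\|_p,$$
which implies (2.3). □

**Remark 2.4.** Let $g_0$ be $0$ at the vertices and $1$ elsewhere. Put
$$\delta_0(z)=\tau\,\mathbf 1_{\{\max z_i\ge\tau\}}+(1-2\tau)\,\mathbf 1_{\{\max z_i\ge b\}},$$
except at the finitely many points $be_i+\tau e_j$, where we put $\delta_0=1$. By distinguishing which of $x,y$ in (2.1) are vertices, we see that $(g_0,\delta_0)$ is admissible. Hence
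$$C(N,\tau,p)\ge C_0(N,\tau,p):=1/\|\delta_0\|_p.$$
Set
$$M=(Nb^{N-1})^{-1/p}.$$
The probability that $\max Z_i\ge t$ is at most $N(1-t)^{N-1}$, and $\tau/b\le e^{-(1-2\tau)}$. Consequently,
$$\|\delta_0\|_p\le\frac\tau M\left[1+\frac{1-2\tau}{\tau}\Big(\frac\tau b\Big)^{(N-1)/p}\right]\le\frac\tau M\left[1+\frac{p}{\tau(N-1)}\right]. \tag{2.6}$$
For $p=1$ the first bracket is at most $2$. In that case (2.3) is therefore sharp up to a factor $O(N^3)$, uniformly over all weights.

The next theorem shows that this example is asymptotically extremal.

**Theorem 2.5.** *Fix $p\in[1,\infty[$ and $\tau_0\in\,]0,1/2]$. As $N\to\infty$, both $C(N,\tau,p)$ and $C_0(N,\tau,p)$ are equal to*
$$\frac{1+o(1)}{\tau\,[N(1-\tau)^{N-1}]^{1/p}},$$
*uniformly for $\tau\in[\tau_0,1/2]$.*

**Proof.** In view of (2.6) and Theorem 2.3, it suffices to prove $\|g\|_p\le(1+o(1))M/\tau$ for admissible pairs with $\|\delta\|_p=1$. All asymptotic estimates below depend only on $p$ and $\tau_0$. We call a quantity *negligible* if it is $O(e^{-\gamma N}M)$ for some $\gamma>0$. The proof has four steps.

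*Step 1.* By (2.3) and (2.5),
$$\|g\|_p=O(N^3M),\qquad \|R_t\|_p=O(NM)\quad\text{for }t\le\tau. \tag{2.7}$$
For $0\le s\le\tau$ we have $b/(1-s)\le e^{-(\tau-s)}$. So (2.2) gives
$$\|\delta(Z(s))\|_p^p\le M^p\min\{N,1/s\}\,e^{-(N-1)(\tau-s)}.$$
Thus $\|\delta(Z(s))\|_p$ is negligible on $[0,\tau/2]$, is $o(M)$ on $[0,\tau-N^{-1/2}]$, and is $O(M)$ on $[0,\tau]$, in each case uniformly in $s$.

*Step 2.* Put $\eta=\tau_0^2$, and let $\mathcal G$ be the event $\{T<\eta,\ \max Z_i<\eta\}$. Outside $\mathcal G$, some coordinate of $Z(T)$ is at least $\eta/2$. Lemma 2.2 and (2.4) therefore yield
$$\begin{aligned}\mathbb E[g(Z(T))^p\mathbf 1_{\mathcal G^c}]&\le N(1-\eta/2)^{N-1}\,\|g(Z(\eta/2))\|_p^p\\&\le N(1-\eta/2)^{N-1}\big(\|g\|_p+\|R_{\eta/2}\|_p\big)^p.\end{aligned}$$
By (2.7), the norm of $g(Z(T))\mathbf 1_{\mathcal G^c}$ is negligible.

*Step 3.* When $T<\eta$, let $\nu$ be the least $n$ with $T/b^n\ge\tau^2$, and put $U=T/b^\nu$. Then
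$$U=F^\nu(T)\in[\tau^2,\tau[\quad\text{and}\quad b^\nu\le T/\tau^2.$$
For $n<\nu$ we have $F^n(T)<\tau^2\le\tau/2$. By Step 1, applied conditionally on $T$, the sum of the corresponding terms in (2.4) has negligible norm. Together with Step 2, this gives
$$g(Z(T))\le(1-T)g(Z)+T(W_1+W_2)+W_3,$$
where $\|W_3\|_p$ is negligible and
$$W_1=\frac1\tau\,\delta(Z(\tau))\mathbf 1_{\{\max Z_i<\eta\}},\qquad W_2=\frac1{\tau^2}\mathbf 1_{\{T<\eta\}}\sum_{j\ge0}b^j\delta\big(Z(F^j(U))\big).$$

Define the expectation $\widetilde{\mathbb E}[\,\cdot\,]=(N+1)\mathbb E[T\,\cdot\,]$. Under it, $Z,V,T$ remain independent, $Z$ and $V$ keep their laws, and $T$ has density $N(N+1)t(1-t)^{N-1}$. Minkowski's inequality and the convexity of the $p$-th power give
$$\big(\|g\|_p-\|W_3\|_p\big)_+^p\le\frac N{N+1}\|g\|_p^p+\frac1{N+1}\widetilde{\mathbb E}(W_1+W_2)^p.$$
The left side is at least $\|g\|_p^p-p\|g\|_p^{p-1}\|W_3\|_p$. Using (2.7), we conclude that
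$$\|g\|_p^p\le\widetilde{\mathbb E}(W_1+W_2)^p+o(M^p). \tag{2.8}$$

*Step 4.* The sets $\tau e_i+b\{z\in\Delta_N\mid\max z_j<\eta\}$ are pairwise disjoint, because $\eta<\tau$. Thus the law of $Z(\tau)$, restricted to the event $\max Z_i<\eta$, has density at most $1/(Nb^{N-1})=M^p$. Hence
$$\widetilde{\mathbb E}W_1^p\le(M/\tau)^p. \tag{2.9}$$

Under the new probability, the law of $U$ on the event $T<\eta$ has density at $u$ at most
$$\frac1u\sum_{n\ge1}N(N+1)(b^nu)^2(1-b^nu)^{N-1}\le\frac2{\tau^2}\sum_{n\ge1}(Nb^nu)^2e^{-Nb^nu/2}.$$
This is $O(1)$, since the numbers $Nb^nu$ form a geometric progression with ratio at most $1-\tau_0$. On $[0,\tau[$ the map $F$ has two expanding affine branches. So $F^j(U)$ has density $O(2^j)$, and it exceeds $\tau-N^{-1/2}$ with probability $O(2^jN^{-1/2})$. Step 1 and Minkowski's inequality now give
$$(\widetilde{\mathbb E}W_2^p)^{1/p}\le o(M)+O(M)\sum_{j\ge0}b^j\min\{1,2^jN^{-1/2}\}^{1/p}=o(M).$$
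Combining this with (2.8) and (2.9) completes the proof. □

## 3. Convexity Defects with Respect to a Set

Let $K$ and $S$ be nonempty subsets of $Y$, and let $h:Y\to[0,\infty]$ be sublinear with $h(0)=0$. For instance, $h$ may be a seminorm. Define
$$\rho(y)=\inf\{h(y-x)\mid x\in S+K\},\qquad \rho_a(y)=\inf\{h(y-x)\mid x\in S_a+K\}.$$
On the convex hull of $S+K$, the function $\rho$ measures the failure of close $K$-convexity. The difference $\rho-\rho_a$ measures the failure of near $K$-convexity with weight $a$.

Recall that the Dirichlet law with parameters $\alpha_1,\dots,\alpha_N>0$ has density on $\Delta_N$ proportional to $\prod z_i^{\alpha_i-1}$.

**Theorem 3.1.** *Let $K$ be convex, let $y_1,\dots,y_N\in S+K$ with $N\ge2$, and suppose that all the numbers $h(y_i-y_j)$ are finite. Let $W=\sum\lambda_iy_i$, where $\lambda$ is a random point of $\Delta_N$. Then the following assertions are true:*

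1. *If $\lambda$ is uniform, then $\|\rho(W)\|_p\le C(N,\tau,p)\,\|\rho(W)-\rho_a(W)\|_p$.*
2. *If $\lambda$ has a Dirichlet law with $\alpha_1+\dots+\alpha_N=1$, then*
$$\|\rho(W)\|_p\le\frac{96\,p}{\tau}\,\|\rho(W)-\rho_a(W)\|_p. \tag{3.1}$$

**Proof.** The function $h$ is finite on the span of the differences $y_i-y_j$. Hence $\rho$ and $\rho_a$ are finite and Lipschitz on $P=\operatorname{conv}\{y_1,\dots,y_N\}$. Moreover $\rho(y_i)=0$ and $\rho_a\le\rho$. Since $S_a+K=(S+K)_a$, sublinearity gives
$$\rho_a(bx+\tau y)\le b\rho(x)+\tau\rho(y).$$
Thus $(\rho,\rho-\rho_a)$ satisfies (2.1) on $P$. Composing with $z\mapsto\sum z_iy_i$ proves 1.

To prove 2., let $J=i$ with probability $\alpha_i$, let $T$ be uniform on $[0,1]$, and take $\lambda,J,T$ independent. Represent $\lambda$ as a normalized vector of independent gamma variables. This representation shows that $(1-T)\lambda+Te_i$ has the Dirichlet law with $\alpha_i$ increased by $1$. The density of that law with respect to the law of $\lambda$ is $z_i/\alpha_i$. Averaging over $i$, we find that $(1-T)W+Ty_J$ has the law of $W$.

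For fixed $W$ and $J$, the function
$$t\longmapsto\big[\rho((1-t)W+ty_J)-(1-t)\rho(W)\big]_+$$
vanishes at $0$ and $1$. With $\rho-\rho_a$, evaluated along the same segment, it forms an admissible pair on $\Delta_2$. Apply the definition of $C(2,\tau,p)$, average the $p$-th powers over $W$ and $J$, and use Minkowski's inequality. The result is
$$\|\rho(W)\|_p\le(p+1)^{-1/p}\|\rho(W)\|_p+C(2,\tau,p)\,\|\rho(W)-\rho_a(W)\|_p.$$
Here $(p+1)^{-1/p}\le2^{-1/p}\le1-1/(2p)$, while $C(2,\tau,p)\le48/\tau$ by (2.3). This gives (3.1). □

**Remark 3.2.** Theorem 3.1 contains the arrow discussed in the introduction, with no assumption of local convexity. Indeed, suppose that $S_a+K=S+K$, so that $\rho=\rho_a$. Given distinct $y_1,y_2\in S+K$, put $h(t(y_2-y_1))=|t|$, and $h=\infty$ off this line. The theorem and the continuity of $\rho$ show that $\rho=0$ on $[y_1,y_2]$. Hence this segment lies in $\operatorname{cl}(S+K)$, which is therefore convex.

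The order $1/\tau$ in (3.1) cannot be lowered. For $S=\{0,1\}\subseteq\mathbb R$, $K=\{0\}$ and $h=|\cdot|$, we have $\rho-\rho_a\le\tau$, whereas $\rho$ does not depend on $\tau$.

Nor is there a dimension-free estimate for $p=\infty$. By [3], every $n$-dimensional normed space contains a set for which $\rho-\rho_a\le1$, while the supremum of $\rho$ on its convex hull is at least $\log_2n-1$.

Next let $K$ be a convex cone in $\mathbb R^d$, $d\ge2$, with nonempty interior. As in [2], a cone need not contain the origin. Fix a unit vector $k_0\in\operatorname{int}K$ and put $H=k_0^\perp$. For a measurable set $E$, define
$$|E|_p=\left(\int_H\big|\{t\in\mathbb R\mid x+tk_0\in E\}\big|^p\,dx\right)^{1/p}.$$
In particular, $|E|_1$ is the volume of $E$.

**Theorem 3.3.** *For every subset $S$ of $\mathbb R^d$,*
$$\big|(\operatorname{conv}S+K)\setminus(S+K)\big|_p\le C(d,\tau,p)\,\big|(S_a+K)\setminus(S+K)\big|_p. \tag{3.2}$$
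*If $\operatorname{cl}K$ contains no line, then no constant smaller than $C_0(d,\tau,p)$ is valid. For such cones, and for fixed $a$ and $p$, the best constant is therefore*
$$(1+o(1))\,\tau^{-1}[d(1-\tau)^{d-1}]^{-1/p}\qquad(d\to\infty),$$
*uniformly in $K$ and $k_0$.*

**Proof.** *Step 1.* We may assume that $S\ne\emptyset$. Define on $H$
$$f(x)=\inf\{t\mid x+tk_0\in S+K\},$$
and define $f_a$ and $f_c$ likewise from $S_a$ and $\operatorname{conv}S$. Since $K+K\subseteq K$ and $K$ contains a ball about $k_0$, each of these functions is either finite and Lipschitz or identically $-\infty$. Each of the three sets lies between the corresponding strict epigraph and epigraph, so it is measurable.

If $f\equiv-\infty$, both sides of (3.2) vanish. If $f$ is finite and $f_a\equiv-\infty$, the right side is infinite. We may thus assume that $f$ and $f_a$ are finite. The pair $(f,f-f_a)$ satisfies (2.1), and $f_c$ is the greatest convex minorant of $f$, possibly $-\infty$.

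*Step 2.* Choose a dense sequence $(x_i)$ in $H$ whose first $d$ terms are affinely independent. For $j\ge d$, let $L_j$ be the lower convex envelope of the points $(x_i,f(x_i))$, $i\le j$. It equals $+\infty$ outside $P_j=\operatorname{conv}\{x_1,\dots,x_j\}$.

Triangulate the lower faces of the convex hull of these points without adding vertices. This gives a triangulation of $P_j$ such that $L_j$ is affine on each simplex and equals $f$ at its vertices. On each simplex the pair $((f-L_j)_+,f-f_a)$ is admissible. Summation gives
$$\int_H(f-L_j)_+^p\le C(d,\tau,p)^p\int_H(f-f_a)^p.$$
The functions $L_j$ decrease to a convex function $L\ge f_c$ that is nowhere $+\infty$. So $L$ is either identically $-\infty$ or finite and continuous. As $L\le f$ on a dense set, we have $L=f_c$. Monotone convergence proves (3.2).

*Step 3.* Suppose that $\operatorname{cl}K$ contains no line. Replace $H$ by the kernel of a linear functional that is positive on $\operatorname{cl}K\setminus\{0\}$. This multiplies both sides of (3.2) by the same factor. There is now an $\alpha>0$ such that $x+tk_0\in K$, with $x\in H$, implies $t\ge\alpha\|x\|$.

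Take a simplex $\Sigma$ of full dimension in $H$, with vertex set $V_0$, and identify it affinely with $\Delta_d$. For $0<\varepsilon<1$, let $S$ be the epigraph of
$$f(x)=\max\big\{\alpha\operatorname{dist}(x,\Sigma),\ \min\{\varepsilon,\alpha\operatorname{dist}(x,V_0)\}\big\}.$$
This function is $\alpha$-Lipschitz, so it is the function associated with $S$ in Step 1. We have $f_c=0$ on $\Sigma$ and $f_c\ge\alpha\operatorname{dist}(\cdot,\Sigma)$ everywhere. Hence
$$0\le f-f_a\le f-f_c\le\varepsilon,$$
and these differences vanish outside the $\varepsilon/\alpha$-neighbourhood of $\Sigma$. Also $(f-f_c)/\varepsilon\to1$ on $\Sigma\setminus V_0$ as $\varepsilon\to0$.

Fix $z\in\Sigma$, and choose representations $z=bx_\varepsilon+\tau y_\varepsilon$ with
$$bf(x_\varepsilon)+\tau f(y_\varepsilon)\le f_a(z)+\varepsilon^2.$$
Both points lie within $O(\varepsilon)$ of $\Sigma$. Along any subsequence on which they converge, say to $x,y\in\Sigma$, we obtain
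$$\liminf f_a(z)/\varepsilon\ge bg_0(x)+\tau g_0(y)\ge g_0(z)-\delta_0(z).$$
Therefore $\limsup(f-f_a)/\varepsilon\le\delta_0$ on $\Sigma$. By the reverse Fatou lemma, any valid constant is at least $1/\|\delta_0\|_p$. The last assertion follows from Theorem 2.5. □

## 4. Convexity Defects for Sets of Finite Volume

We now dispense with the cone. For $d\ge2$ put
$$\Gamma(d,\tau)=\max\{2,\,C(2,\tau,1),\dots,C(d,\tau,1)\},\qquad c=1/\Gamma(d,\tau).$$
The numbers $1/(Nb^{N-1})$ increase to infinity for $N\ge1/\tau$. So Theorems 2.3 and 2.5 give
$$\Gamma(d,\tau)\le\frac{4d(d+1)}{\tau b^{d-1}},\qquad \Gamma(d,\tau)=\frac{1+o(1)}{d\,\tau b^{d-1}}\quad(d\to\infty), \tag{4.1}$$
the second relation being uniform for $\tau\ge\tau_0>0$.

We shall use the results of Section 2 in the following form. Let $2\le N\le d$, and let $g,g^*\ge0$ be bounded Borel functions on $\Delta_N$, with $g$ vanishing at the vertices. Suppose that
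$$g^*(bx+\tau y)\le bg(x)+\tau g(y)\quad\text{for all }x,y. \tag{4.2}$$
Then $g^*\le g$ and $(g,g-g^*)$ is admissible. Consequently,
$$\int g^*\le(1-c)\int g. \tag{4.3}$$

In the next lemma, each face of $\Delta_{d+1}$ carries Lebesgue measure in all but one of its coordinates.

**Lemma 4.1.** *For $d\ge2$, $\tau_0\in\,]0,1/2]$ and $\varepsilon_0>0$ there is an $\eta>0$ with the following property. If $\tau\ge\tau_0$, and if $A\subseteq\Delta_{d+1}$ is compact, contains the vertices and satisfies $|\Delta_{d+1}\setminus A|\le\eta$, then*
$$|\Delta_{d+1}\setminus A_a|\le(1-c+\varepsilon_0)\,|\Delta_{d+1}\setminus A|.$$

**Proof.** Put $E=\Delta_{d+1}\setminus A$ and $E^*=\Delta_{d+1}\setminus A_a\subseteq E$. Fix $\varepsilon\in\,]0,1/2[$. For $0<t<1/(d+1)$, $0<u\le t/(2d+2)$ and a nonempty $I\subseteq\{1,\dots,d+1\}$, define
$$E_I=\{x\in E\mid x_i>u\text{ exactly when }i\in I\},$$
$$E_I^*=\{x\in E^*\mid x_i>t\text{ for }i\in I,\ x_i\le\tau_0u\text{ for }i\notin I\}.$$
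In the first three steps we show that, for each $t$, one can choose $u=u(t)$ and then $\eta$ so that
$$|E_I^*|\le(1-c)|E_I|+3\varepsilon|E|\quad\text{for all }I. \tag{4.4}$$
The choices will depend only on $d,\tau_0,\varepsilon$ and $t$.

*Step 1.* Let $I=\{i\}$. If $z\in E_I^*$, then $(z-be_i)/\tau$ lies in the simplex, has all coordinates but the $i$-th at most $u$, and cannot belong to $A$. Thus it lies in $E_I$. Hence
$$|E_I^*|\le\tau^d|E_I|\le(1-c)|E_I|.$$

*Step 2.* Let $\#I\ge2$, put $r=d+1-\#I$, and let $\Delta_I$ be the face spanned by the $e_i$, $i\in I$. Fix $i_0\in I$. We describe a point $x$ by the pair $(\xi,y)$, where $y=(x_j)_{j\notin I}$ and $\xi\in\Delta_I$ arises from $(x_i)_{i\in I}$ by adding $\sum y_j$ to the coordinate $i_0$. This change of variables is affine and preserves measure. Put
$$Q=[0,u]^r,\qquad \Omega=\{\xi\mid\min_{i\in I}\xi_i>(d+1)u\},\qquad \Omega_0=\{\xi\mid\min_{i\in I}\xi_i\ge t\}.$$
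Then $\Omega\times Q$ lies in the simplex, and its intersection with $E$ lies in $E_I$. For $\xi\in\Omega$ let
$$m(\xi)=|\{y\in Q\mid(\xi,y)\in E\}|,\qquad m^*(\xi)=|\{y\in\tau_0Q\mid(\xi,y)\in E^*\}|.$$
When $r=0$, these are the indicators of $E$ and $E^*$. We have
$$\int_\Omega m\le|E_I|,\qquad |E_I^*|\le\int_{\Omega_0}m^*.$$

Let $\zeta\in\Omega_0$, and let $v\in\mathbb R^I$ have zero sum and $\max|v_i|<t/2$. The points $\zeta+\tau v$ and $\zeta-bv$ lie in $\Omega$, and $\zeta=b(\zeta+\tau v)+\tau(\zeta-bv)$. Therefore
$$m^*(\zeta)\le m(\zeta+\tau v)+m(\zeta-bv).$$
Averaging over $v$ gives
$$m^*\le B|E|\quad\text{on }\Omega_0, \tag{4.5}$$
where $B$ depends only on $d,\tau_0,t$, and not on $u$. If $r=0$ and $\eta<1/B$, then $m^*=0$ on $\Omega_0$, and (4.4) follows.

*Step 3.* Let $\#I\ge2$ and $r\ge1$. Call $\xi$ *good* if $\xi\in\Omega$ and $m(\xi)\le\varepsilon u^r$. The remaining points of $\Delta_I$ have measure at most $(d+1)^2u+\eta/(\varepsilon u^r)$. Define
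$$g=\begin{cases}0&\text{at the vertices of }\Delta_I,\\ m/(1-\varepsilon)&\text{at good points},\\ B|E|/\tau_0&\text{elsewhere}.\end{cases}$$
Let $g^*=m^*$ on $\Omega_0$ with the points $be_i+\tau e_j$ removed, and let $g^*=0$ elsewhere.

We verify (4.2) at $\zeta=b\xi+\tau\xi'$, assuming as we may that $g^*(\zeta)>0$. If one of $\xi,\xi'$ is neither good nor a vertex, then (4.5) suffices.

For good $\xi$, the compact fibre $A^\xi=\{y\in Q\mid(\xi,y)\in A\}$ satisfies
$$|A^\xi|=u^r-m(\xi)\ge u^r\exp(-g(\xi)/u^r).$$
If both points are good, the fibre of $A_a$ over $\zeta$ contains $bA^\xi+\tau A^{\xi'}\subseteq Q$. By the Brunn–Minkowski inequality, this set has measure at least
$$|A^\xi|^b\,|A^{\xi'}|^\tau\ge u^r-bg(\xi)-\tau g(\xi'),$$
which gives (4.2).

Finally, suppose that one point is a vertex, while the other, say $\xi''$, is good and carries the weight $w\in\{\tau,b\}$. Then the fibre of $A_a$ contains $wA^{\xi''}$. Since $\tau_0Q\subseteq wQ$, we get
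$$m^*(\zeta)\le w^rm(\xi'')\le wg(\xi'').$$
So (4.2) holds in all cases.

As $\#I\le d$, inequality (4.3) applies and yields
$$|E_I^*|\le\frac{1-c}{1-\varepsilon}|E_I|+\frac{B|E|}{\tau_0}\left[(d+1)^2u+\frac{\eta}{\varepsilon u^r}\right].$$
Choose first $u$ and then $\eta$ so that the last term is at most $\varepsilon|E|$. This proves (4.4).

*Step 4.* Take an integer $L\ge1/\varepsilon$. Put $t_1=1/(d+2)$ and $t_{l+1}=\tau_0u(t_l)$, and choose an $\eta$ that serves for $t_1,\dots,t_L$. The intervals $]t_{l+1},t_l]$ are disjoint, and a point has only $d+1$ coordinates. Hence, for some $l\le L$, the points of $E$ with a coordinate in $]t_{l+1},t_l]$ have measure at most $(d+1)\varepsilon|E|$.

With $t=t_l$, all other points of $E^*$ belong to one of the sets $E_I^*$. The sets $E_I$ are disjoint, so (4.4) gives
$$|E^*|\le\big[1-c+(3\cdot2^{d+1}+d+1)\varepsilon\big]\,|E|.$$
It remains to take $\varepsilon$ small enough. □

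**Theorem 4.2.** *For $d\ge2$, $\tau_0\in\,]0,1/2]$ and $\varepsilon>0$ there is an $\eta>0$ such that*
$$|\operatorname{conv}S\setminus S|\le(1+\varepsilon)\,\Gamma(d,\tau)\,|S_a\setminus S|$$
*whenever $a\in[\tau_0,1-\tau_0]$ and $S\subseteq\mathbb R^d$ is measurable with $0<|S|<\infty$ and $|S_a\setminus S|\le\eta|S|$. No constant smaller than $C_0(d,\tau,1)$ is valid, however small $\eta$ may be.*

**Proof.** By (4.1), $c$ is bounded below by a positive number depending only on $d$ and $\tau_0$. It thus suffices to prove, for a prescribed $\varepsilon_0>0$, that
$$(c-\varepsilon_0)\,|\operatorname{conv}S\setminus S|\le|S_a\setminus S|. \tag{4.6}$$
By (1.1), the ratio $|\operatorname{conv}S\setminus S|/|S|$ is as small as we wish when $\eta$ is small.

Inner regularity and a dense sequence in $S$ provide compact sets $S^j\subseteq S$ whose convex hulls are polytopes, with $|S^j|\to|S|$ and $|\operatorname{conv}S^j|\to|\operatorname{conv}S|$. Moreover,
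$$|(S^j)_a\setminus S^j|\le|S_a\setminus S|+|S\setminus S^j|.$$
So it is enough to prove (4.6) when $S$ is compact, $P=\operatorname{conv}S$ is a polytope, and $|P\setminus S|/|P|$ is sufficiently small.

By John's theorem, after an affine transformation we have $\mathbb B\subseteq P\subseteq d\,\mathbb B$, where $\mathbb B$ is the unit ball. Since $|P\setminus S|$ is small, there is a point $o\in S\cap\frac12\mathbb B$. Fix $\kappa\in\,]0,1[$. If $z\in o+(1-\kappa)(P-o)$, then $z+\frac\kappa2\mathbb B\subseteq P$. Provided that
$$2\tau_0^{-d}|P\setminus S|<|\tfrac\kappa2\mathbb B|,$$
some $v\in\frac\kappa2\mathbb B$ has both $z+\tau v$ and $z-bv$ in $S$. Hence
$$o+(1-\kappa)(P-o)\subseteq S_a. \tag{4.7}$$

Triangulate the boundary of $P$ without adding vertices, and join each piece to $o$. Each resulting simplex $\sigma$ has its vertices in $S$. Lemma 4.1 supplies an $\eta_1>0$, independent of $\kappa$, such that
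$$|\sigma\setminus S_a|\le(1-c+\varepsilon_0)|\sigma\setminus S| \tag{4.8}$$
if $|\sigma\setminus S|\le\eta_1|\sigma|$. In the opposite case, (4.7) gives
$$|\sigma\setminus S_a|\le d\kappa|\sigma|\le(d\kappa/\eta_1)|\sigma\setminus S|.$$
Then (4.8) again holds, once we choose $\kappa\le\eta_1/(2d)$. Summing over $\sigma$ proves (4.6).

For the last assertion, take a simplex $\Sigma\subseteq\mathbb R^{d-1}$ with vertex set $V_0$, and put
$$S=(\Sigma\times[s,1])\cup(V_0\times\{0\}),\qquad 0<s<1.$$
Then $|\operatorname{conv}S\setminus S|=s|\Sigma|$, while the fibre of $S_a\setminus S$ over $z\in\Sigma$ has length at most $s\,\delta_0(z)$. The smallness condition holds for all sufficiently small $s$. □

Thus, for every fixed weight, the best constant for small deficits is asymptotic to $1/[d\tau(1-\tau)^{d-1}]$. Considering all weights together answers the growth problem of [8, Section 5].

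**Corollary 4.3.** *The infimum of the constants $C_d$ for which the statement (1.1) is true equals $(1+o(1))\,2^{d-1}/d$ as $d\to\infty$.*

**Proof.** By Theorem 4.2, every number greater than $\sup_\tau\tau\Gamma(d,\tau)$ is a valid $C_d$. For $\tau\le1/4$, the first relation in (4.1) gives
$$\tau\Gamma(d,\tau)\le4d(d+1)(4/3)^{d-1}=o(2^d/d).$$
For $\tau\ge1/4$, the second gives $\tau\Gamma(d,\tau)\le(1+o(1))2^{d-1}/d$, uniformly in $\tau$. Conversely,
$$C_d\ge\tfrac12C_0(d,\tfrac12,1)\ge2^{d-1}/d,$$
which is the lower bound already found in [8, Example 1.6]. □

## 5. A Quantitative Theorem of the Alternative

The alternative in [2, Theorem 5.1] requires a closely $K$-convexlike function. Without this hypothesis both of its assertions may fail. In finite dimensions, Theorem 3.3 bounds the volume of the set of right-hand sides for which this happens.

**Theorem 5.1.** *Let $K$ be a convex cone in $\mathbb R^d$, $d\ge2$, with nonempty interior and dual cone $K^*$. Let $D$ be a nonempty set, and let $f:D\to\mathbb R^d$ be arbitrary. For $y\in\mathbb R^d$ consider the assertions:*

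1. *Some $x\in D$ satisfies $y-f(x)\in\operatorname{int}K$.*
2. *Some $y'\in K^*\setminus\{0\}$ satisfies $y'(f(x)-y)\ge0$ for all $x\in D$.*

*Let $E$ be the set of those $y$ for which both fail. Let $E'$ be the set of those $y$ for which 1. fails, although*
$$y-(1-a)f(x_1)-af(x_2)\in\operatorname{int}K$$
*for some $x_1,x_2\in D$. Then $|E|\le C(d,\tau,1)\,|E'|$.*

**Proof.** Put $S=f(D)$ and $L=\operatorname{int}K$. Assertion 1. means that $y\in S+L$. By separation of $\operatorname{conv}S$ from the open convex set $y-L$ (see [2, Lemma 3.1]), assertion 2. means that $y\notin\operatorname{conv}S+L$. Consequently,
$$E=(\operatorname{conv}S+L)\setminus(S+L),\qquad E'=(S_a+L)\setminus(S+L).$$
Apply Theorem 3.3 to the cone $L$ with $p=1$. □
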